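# A Sharp Threshold in the Number of Variables for Linear, Weak and Interval Order Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear, weak and interval order polytopes on $n$ alternatives are projections of network flow polytopes with $n2^{n-1}$, $3^n-2^n$ and $2n3^{n-1}$ variables, respectively, and as many inequalities. We ask what it costs to use fewer variables. For every fixed $\varepsilon>0$, we prove that an exact extended formulation of the linear order polytope with at most $(2-\varepsilon)^n$ variables has $2^{\Omega(n^2)}$ inequalities. The same holds for the weak order, interval order and semiorder polytopes with at most $(3-\varepsilon)^n$ variables. Up to a logarithmic factor in the exponent, this is the cost of using no additional variable at all. The bases $2$ and $3$ are best possible for linear, weak and interval orders. The bound persists for second-order cone constraints, and for linear matrix inequalities of order at most a small constant times $n$. For the correlation polytope, our method determines the number of inequalities needed with $2^{n-s}$ variables, for $\sqrt n\le s\le n-3\log_2 n$, up to logarithmic factors in the exponent.

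## 1. Introduction

A random preference model explains binary choice probabilities by a probability distribution over preference relations of a given type. The probabilities that such a model allows form a polytope, and testing the model on data requires a workable description of that polytope (see, e.g., Regenwetter, Dana and Davis-Stober, 2011). For the usual types of orders, the facets are too numerous for this purpose unless there are very few alternatives.

Davis-Stober, Doignon, Fiorini, Glineur and Regenwetter (2018) obtained the linear order, weak order, interval order and semiorder polytopes as projections of flow polytopes. In the first three cases, their extended formulations have $2^{O(n)}$ inequalities. They also showed that $(3/2)^{\lfloor n/2\rfloor}$ inequalities are always necessary, by combining results of Maksimenko (2017), Fiorini, Massar, Pokutta, Tiwary and de Wolf (2015), and Kaibel and Weltge (2015).

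Their measure of size explicitly leaves out the number of variables. Yet a flow formulation has one variable per arc, and a statistical program built on it carries all of these variables. One might prefer a formulation with far fewer variables and, say, $10^n$ inequalities, to be generated as needed.

Lower bounds on size alone cannot exclude such a formulation, because the flows have even fewer inequalities. This applies equally to the recent exponential bounds of Kothari and Lin (2026) and Pelleriti and Pokutta (2026). Closer to our question, Gillis and Glineur (2012) study nonnegative factorizations with a restriction on the rank of one factor. Conforti, Di Summa and Faenza (2020) prove that a small formulation for the convex hull of two polytopes may need linearly many additional variables. There is also an elementary count: a formulation with $k$ variables and $m$ inequalities yields at most $(m+1)^k$ facets. For order polytopes, this count says nothing once $k$ is of order $n^2\log n$.

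In this article, we show that no such compromise exists. Any exact formulation of the linear, weak or interval order polytope that lowers the exponential growth rate of the number of variables, however slightly, has $2^{\Omega(n^2)}$ inequalities. The facet description has $2^{O(n^2\log n)}$. On the scale of exponents, nearly all the benefit of additional variables thus arrives at once, when their number reaches that of the flows.

We first recall the four polytopes and state the main result. We then prove a general lower bound on decompositions of squared linear forms, and apply it to each polytope. Next we extend the result to convex programs and examine its optimality. We end with open questions.

## 2. Preference Relations and their Polytopes

Let $S$ be a set of $n$ alternatives. For a relation $R$ on $S$, we read $i\,R\,j$ as "$i$ is below $j$".

The relation $R$ is an *interval order* if the alternatives can be assigned closed real intervals so that $i\,R\,j$ exactly when the interval of $i$ lies strictly to the left of that of $j$. It is a *semiorder* if the intervals can be taken of equal length, a *weak order* if they can be taken to be points, and a *linear order* if they can be taken to be distinct points (see Fishburn, 1985). All these relations are asymmetric and transitive. Interval orders, and hence semiorders, satisfy
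$$
(i\,R\,j \text{ and } b\,R\,b')\;\Longrightarrow\;(i\,R\,b' \text{ or } b\,R\,j), \tag{1}
$$
and weak orders satisfy
$$
i\,R\,j\;\Longrightarrow\;(i\,R\,b \text{ or } b\,R\,j). \tag{2}
$$

The characteristic vector $p$ of $R$ has one coordinate $p_{(i,j)}$ for each ordered pair of distinct alternatives, equal to $1$ if $i\,R\,j$ and to $0$ otherwise. The convex hulls of these vectors for the four types are the *order polytopes* $P^n_{\mathrm{LO}}$, $P^n_{\mathrm{WO}}$, $P^n_{\mathrm{IO}}$ and $P^n_{\mathrm{SO}}$. Forgetting some alternatives projects each of them onto the polytope of the same type for the remaining alternatives.

Throughout, logarithms are binary and $[\nu]=\{1,\dots,\nu\}$.

## 3. Counting Variables as well as Inequalities

### 3.1. The concept of a formulation with few variables

An *extended formulation* of a polytope $P$ with $k$ variables and $m$ inequalities consists of a polyhedron $E\subseteq\mathbb R^k$ and an affine map $\pi$ with $\pi(E)=P$, where $E$ is given by $m$ linear inequalities and any number of linear equations. The coefficients are arbitrary real numbers. Such a formulation gives one for each face of $P$, by adding equations, and one for each projection of $P$. Neither operation changes $k$ or $m$.

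**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a $c>0$ such that the following holds for all sufficiently large $n$.*

*(a) Every extended formulation of $P^n_{\mathrm{LO}}$ with at most $(2-\varepsilon)^n$ variables has at least $2^{cn^2}$ inequalities.*

*(b) Every extended formulation of $P^n_{\mathrm{WO}}$, $P^n_{\mathrm{IO}}$ or $P^n_{\mathrm{SO}}$ with at most $(3-\varepsilon)^n$ variables has at least $2^{cn^2}$ inequalities.*

Table 1 compares this with the formulations of Davis-Stober et al. (2018).

| Polytope | Variables, and also inequalities, of the flow formulation | Number of variables that forces $2^{\Omega(n^2)}$ inequalities |
|---|---|---|
| $P^n_{\mathrm{LO}}$ | $n2^{n-1}$ | at most $(2-\varepsilon)^n$ |
| $P^n_{\mathrm{WO}}$ | $3^n-2^n$ | at most $(3-\varepsilon)^n$ |
| $P^n_{\mathrm{IO}}$ | $2n3^{n-1}$ | at most $(3-\varepsilon)^n$ |
| $P^n_{\mathrm{SO}}$ | $2^{\Theta(n\log n)}$ | at most $(3-\varepsilon)^n$ |

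*Table 1. The flow formulations and Theorem 1.*

### 3.2. The concept of an encoding

Like Fiorini et al. (2015), we use valid inequalities that come from squares of linear forms. Our forms have random, exponentially large coefficients, a device familiar from other lower bounds in integer programming (Chvátal, 1980; Rothvoß and Sanità, 2017).

Let $\zeta=\exp(\pi\mathrm i/3)$, so that $\zeta^2=\zeta-1$. We work with two alphabets,
$$
\Sigma_2=\{0,1\},\qquad \Sigma_3=\{0,1,\zeta\}.
$$
In both, the difference of two distinct letters is a sixth root of unity.

For an integer $r\ge1$, let $\Lambda=\mathbb Z[\zeta]^r\subset\mathbb C^r$ and $d=2r$. The *integer coordinates* of a point of $\Lambda$ are its $d$ coordinates in the basis $\mathbf e_1,\zeta\mathbf e_1,\dots,\mathbf e_r,\zeta\mathbf e_r$, where the $\mathbf e_l$ are the unit vectors. We write $\mathbf e=\mathbf e_1$. A *box of side $\sigma$* is a subset of $\Lambda$ which, in integer coordinates, is a translate of $\{0,\dots,\sigma-1\}^d$.

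For $a\in\Lambda^\nu$, $t\in\Lambda$ and a word $x\in\Sigma_q^\nu$, let
$$
a\cdot x=\sum_{i=1}^\nu x_ia_i\in\Lambda,\qquad Q_{a,t}(x)=\|a\cdot x-t\|^2,
$$
with the Euclidean norm of $\mathbb C^r$.

A family $\mathcal Q$ of functions on $\Sigma_q^\nu$ is *$r$-ample* if the following holds for every integer $\sigma\ge1$: there are boxes $B_1,\dots,B_\nu$ of side $\sigma$, whose points all have norm at most $7r^2\sigma$, such that $Q_{a,t}\in\mathcal Q$ for all $a\in B_1\times\dots\times B_\nu$ and all $t\in\Lambda$.

A *$(q,r,\nu)$-encoding* in a polytope $P$ is a map $\varphi$ from $\Sigma_q^\nu$ to a face $F$ of $P$ such that the family
$$
\mathcal Q_\varphi=\{\ell\circ\varphi \mid \ell \text{ affine and nonnegative on } F\}
$$
is $r$-ample.

Finally, let $\mathcal F$ be a linear space of real functions on $\Sigma_q^\nu$, and $\mathcal Z$ a collection of subsets of $\Sigma_q^\nu$. The pair $(\mathcal F,\mathcal Z)$ *generates* $\mathcal Q$ if every member of $\mathcal Q$ is a finite sum of nonnegative functions from $\mathcal F$ whose zero sets belong to $\mathcal Z$. The next lemma is the factorization argument of Yannakakis (1991), with the dimension recorded.

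**Lemma 1.** *Let $\varphi$ be an encoding in $P$. If $P$ has an extended formulation with $k$ variables and $m$ inequalities, then some pair with $\dim\mathcal F\le k+1$ and $|\mathcal Z|\le m+1$ generates $\mathcal Q_\varphi$.*

*Proof.* After adding equations, we may assume $\pi(E)=F$. For each word $x$, choose $y(x)\in E$ with $\pi(y(x))=\varphi(x)$. Let $\mathcal F$ consist of the affine functions on $\mathbb R^k$ composed with $y$. Let $\mathcal Z$ consist of the empty set and the zero sets of the $m$ slacks composed with $y$.

If $\ell$ is affine and nonnegative on $F$, then $\ell\circ\pi$ is nonnegative on $E$. By Farkas' lemma, it agrees on $E$ with a nonnegative combination of the $m$ slacks and the constant $1$. $\square$

## 4. A Lower Bound on the Number of Zero Sets

**Theorem 2.** *For every $r\ge1$ there is a $c_r>0$ such that the following holds for $q\in\{2,3\}$, all sufficiently large $\nu$, and $\nu^{1/3}\le s\le\nu$. If $(\mathcal F,\mathcal Z)$ generates an $r$-ample family on $\Sigma_q^\nu$ and $\dim\mathcal F\le q^\nu2^{-s}$, then*
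$$
\log|\mathcal Z|\;\ge\;c_r\,\frac{s^2}{\log(2\nu/s)}.
$$

The idea is as follows. The space $\mathcal F$ is fixed before $a$ is drawn. Summing a member of $\mathcal F$ over the level sets of $a\cdot x$ therefore gives a smooth function of the level. A typical summand of $Q_{a,t}$ vanishes at level $t$ and not at level $t+\mathbf e$, so smoothness keeps it positive over a long stretch of levels. This remains true after a small fraction of the letters of $x$ is fixed. The zero set of a single summand then reveals many partial sums of the $a_i$, and few vectors $a$ can share it.

The use of smooth averages over level sets recalls Razborov (2003), although our estimate and its proof are different.

### 4.1. Profiles and their zeros

Let $I\subseteq[\nu]$ and $a_I\in\Lambda^I$. The *profile along $a_I$* of a function $f$ on $\Sigma_q^I$ is the finitely supported function
$$
g(u)=q^{-|I|}\sum\{f(z)\mid z\in\Sigma_q^I,\ a_I\cdot z=u\},\qquad u\in\Lambda .
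$$
We write $\Delta g(u)=g(u+\mathbf e)-g(u)$.

**Lemma 2.** *Let $\mathcal F'$ be a space of real functions on $\Sigma_q^I$ of dimension at most $K$. Let the $a_i$, $i\in I$, be independent and uniform in boxes of side $\sigma$. There is a nonnegative quantity $\beta(a_I)$ with*
$$
\mathbb E\,\beta(a_I)\;\le\;2^d(2\pi)^3\Big(\frac{\nu}{\sigma}\Big)^{d+3}+24\sqrt{K/q^{|I|}}
$$
*that has the following property. For every $a_I$ and every finite family of nonnegative $f_j\in\mathcal F'$ with $\sum_jf_j\le M$, the profiles $g_j$ along $a_I$ satisfy*
$$
\sum_j\|\Delta^3g_j\|_\infty\le M\,\beta(a_I).
$$

*Proof.* For $\theta\in[-\frac12,\frac12]^d$ and $u\in\Lambda$ with integer coordinates $u_1,\dots,u_d$, let $\psi_\theta(u)=\exp(2\pi\mathrm i\sum_l\theta_lu_l)$. Define the function $\chi_\theta(z)=\psi_\theta(a_I\cdot z)$ on $\Sigma_q^I$. We use the unnormalized Hermitian inner product for such functions. Let $\Pi$ be the orthogonal projection on the complex span of $\mathcal F'$, and set
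$$
\beta(a_I)=\int_{[-1/2,1/2]^d}|\psi_\theta(\mathbf e)-1|^3\;q^{-|I|/2}\,\|\Pi\chi_\theta\|_2\;d\theta .
$$

Fourier inversion gives
$$
\Delta^3g_j(u)=\int q^{-|I|}\langle f_j,\chi_\theta\rangle\,(\psi_\theta(\mathbf e)-1)^3\,\psi_\theta(u)\,d\theta .
$$
For fixed $\theta$, choose complex numbers $\alpha_j$ of modulus $1$ with $\alpha_j\langle f_j,\chi_\theta\rangle=|\langle f_j,\chi_\theta\rangle|$. The function $f=\sum_j\alpha_jf_j$ lies in the range of $\Pi$ and satisfies $|f|\le M$. Hence
$$
\sum_j|\langle f_j,\chi_\theta\rangle|=\langle f,\Pi\chi_\theta\rangle\le M\,q^{|I|/2}\,\|\Pi\chi_\theta\|_2 .
$$
Integrating proves the stated property of $\beta$.

We now bound the mean of $\beta$. Since $\|\Pi\chi_\theta\|_2\le q^{|I|/2}$, the region $\|\theta\|_\infty\le\nu/\sigma$ contributes at most $(2\nu/\sigma)^d(2\pi\nu/\sigma)^3$.

Outside this region, pick $l$ with $|\theta_l|>\nu/\sigma$, and let $\mathbf b$ be the $l$-th basis vector of $\Lambda$. Let $\eta$ be a sixth root of unity and $\mu=\mathbb E\,\psi_\theta(\eta a_i)$. The vector $\eta^{-1}\mathbf b$ has at most two nonzero integer coordinates, each equal to $\pm1$. A box and its translate by this vector thus have a symmetric difference of size at most $4\sigma^{d-1}$. It follows that $|1-\psi_\theta(\mathbf b)|\,|\mu|\le4/\sigma$. As $|1-\psi_\theta(\mathbf b)|\ge4|\theta_l|$, we get $|\mu|\le1/\nu$.

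Consider the positive semidefinite matrix $H=\mathbb E\,\chi_\theta\chi_\theta^*$. By independence,
$$
H_{z,z'}=\prod_{i\in I}\mathbb E\,\psi_\theta\big((z_i-z_i')a_i\big).
$$
Each factor with $z_i\ne z_i'$ has modulus at most $1/\nu$. The absolute row sums of $H$, and hence its eigenvalues, are therefore at most $(1+2/\nu)^\nu<9$. So
$$
\mathbb E\,\|\Pi\chi_\theta\|_2^2=\operatorname{tr}(\Pi H)\le9K .
$$
By the Cauchy–Schwarz inequality and $|\psi_\theta(\mathbf e)-1|^3\le8$, the second region contributes at most $24\sqrt{K/q^{|I|}}$. $\square$

Given an integer $N\ge1$, we call $u$ an *isolated zero* of a function $g\ge0$ on $\Lambda$ if $g(u)=0$ and $g(u+j\mathbf e)>0$ for $j=1,\dots,N$.

**Lemma 3.** *If $g\ge0$, $g(u)=0$ and $g(u+\mathbf e)>N\|\Delta^3g\|_\infty$, then $u$ is an isolated zero of $g$.*

*Proof.* We have $\Delta^2g(u-\mathbf e)=g(u+\mathbf e)+g(u-\mathbf e)\ge g(u+\mathbf e)$. For $0\le j\le N-1$, this gives
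$$
\Delta^2g(u+j\mathbf e)\ge g(u+\mathbf e)-(j+1)\|\Delta^3g\|_\infty>0 .
$$
The differences $\Delta g(u+j\mathbf e)$, $0\le j\le N$, thus increase. The first of them is $g(u+\mathbf e)>0$, so all are positive. $\square$

### 4.2. Proof of Theorem 2

*Parameters.* Let $K=\dim\mathcal F$ and $L=\log(2\nu/s)\ge1$. Fix $\gamma\in(0,1)$ with $\gamma(2+\log(5/\gamma))\le1/(200r)$, and set
$$
N=\lfloor2^{s/(40r)}\rfloor,\qquad \sigma=N^2,\qquad \rho=\lfloor\gamma s/L\rfloor .
$$
All asymptotics refer to $\nu\to\infty$ with $r$ fixed, and are uniform in $s$. We have $\rho\to\infty$ and $\nu=N^{o(1)}$. Because $\rho\mapsto\rho\log(9\nu/\rho)$ increases on $(0,\nu]$,
$$
\rho\log\frac{9\nu}{\rho}\le\frac{\gamma s}{L}\Big(L+\log L+\log\frac5\gamma\Big)\le\frac{s}{200r}.
$$
For large $\nu$, we therefore have
$$
\binom{\nu}{\rho}q^\rho\le\Big(\frac{9\nu}\rho\Big)^\rho\le N^{1/4},\qquad K\le q^\nu N^{-40r}. \tag{3}
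$$

Let $\mathcal A=B_1\times\dots\times B_\nu$ be the product of boxes that ampleness provides for this $\sigma$. Let $T$ be the set of points of $\Lambda$ of norm at most $7r^2\nu\sigma+1$. It contains $a_I\cdot z-\mathbf e$ for all $a\in\mathcal A$, $I\subseteq[\nu]$ and $z\in\Sigma_q^I$.

The set $T$ lies in a box of side $O(\nu\sigma)$, so $|T|\le\sigma^dN^{o(1)}$. Two isolated zeros on a line of direction $\mathbf e$ are more than $N$ steps apart. Hence
$$
\text{any function has at most }\sigma^dN^{-1+o(1)}\text{ isolated zeros in }T. \tag{4}
$$
Moreover, $Q_{a,t}\le M:=(14r^2\nu\sigma+1)^2=\sigma^2N^{o(1)}$ for $a\in\mathcal A$ and $t\in T$.

For each such $a$ and $t$, fix a decomposition
$$
Q_{a,t}=\sum_jf_{a,t,j}
$$
into nonnegative members of $\mathcal F$ with zero sets in $\mathcal Z$. Positive scaling preserves zero sets. By Carathéodory's theorem for cones, we may thus assume that there are at most $K$ terms.

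*A random experiment.* Draw $a\in\mathcal A$ and $x\in\Sigma_q^\nu$ uniformly and independently, and set $t=a\cdot x-\mathbf e$. Then $Q_{a,t}(x)=1$, so we can draw an index $j$ with probability $f_{a,t,j}(x)$.

Let $J\subseteq[\nu]$ have size $\rho$ and complement $I$. For $y\in\Sigma_q^J$, let $g^{J,y}_{a,t,j}$ be the profile along $a_I$ of the function $z\mapsto f_{a,t,j}(y,z)$. Since $0\le f_{a,t,j}\le Q_{a,t}$, this profile vanishes at $t-a_J\cdot y$.

We call the triple $(a,x,j)$ *regular* if, for every $J$ of size $\rho$, the point $t-a_J\cdot x_J$ is an isolated zero of $g^{J,x_J}_{a,t,j}$.

*Step 1: the triple is regular with probability $1-o(1)$.* Fix $J$, and condition on $a$ and on $x_J=y$. The probability of obtaining given values $t$ and $j$ is then exactly
$$
g^{J,y}_{a,t,j}(t-a_J\cdot y+\mathbf e).
$$
If the zero $t-a_J\cdot y$ is not isolated, Lemma 3 bounds this probability by $N\|\Delta^3g^{J,y}_{a,t,j}\|_\infty$.

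Apply Lemma 2 to the space $\{f(y,\cdot)\mid f\in\mathcal F\}$, which does not depend on $a$. Summing over $j$ and over $t\in T$, we see that the conditional probability of failure at $J$ is at most $|T|\,N\,M\,\beta(a_I)$. We average over $a$ and $y$ and use (3). The probability of failure at $J$ is at most
$$
N^{1+o(1)}\sigma^{d+2}\big(\sigma^{-d-3}+N^{-20r+1/8}\big)\le N^{-1+o(1)},
$$
because $\sigma=N^2$ and $\sigma^{d+2}=N^{4r+4}$. There are at most $N^{1/4}$ sets $J$, which proves the claim.

*Step 2: most vectors $a$ have a summand that is regular at many words.* Let $G(a,t,j)$ be the set of words $x$ such that $a\cdot x-\mathbf e=t$ and $(a,x,j)$ is regular. We call $a$ *rich* if $|G(a,t,j)|\ge q^\rho$ for some $t$ and $j$.

Given $a$, each pair $(x,j)$ has probability at most $q^{-\nu}$. If $a$ is not rich, the conditional probability of a regular triple is thus at most
$$
|T|\,K\,q^{\rho}\,q^{-\nu}\le N^{4r-40r+1/4+o(1)}=o(1).
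$$
In view of Step 1, at least half of the $\sigma^{d\nu}$ vectors in $\mathcal A$ are rich.

*Step 3: a zero set shortens the description of a rich vector.* Let $a$ be rich, with $|G(a,t,j)|\ge q^\rho$. A subspace of $\mathbb C^\nu$ of dimension $\rho'$ projects injectively on some $\rho'$ coordinates, so it contains at most $q^{\rho'}$ words. Hence $G(a,t,j)$ contains $\rho$ words $x^1,\dots,x^\rho$ that are linearly independent over $\mathbb C$.

Choose $J$ of size $\rho$, with complement $I$, such that the matrix $Y$ with rows $x^1_J,\dots,x^\rho_J$ is invertible. We describe $a$ by the following data:

1. the point $t$, the zero set $Z\in\mathcal Z$ of $f_{a,t,j}$, the set $J$, the matrix $Y$, and the vector $a_I$;
2. the points $u^h=t-a_J\cdot x^h_J$, for $h=1,\dots,\rho$.

Since $Y$ is invertible, these data determine $a_J$, and thus $a$.

Each $u^h$ equals $a_I\cdot x^h_I-\mathbf e$, so it lies in $T$. By regularity, it is an isolated zero of the profile associated with $J$ and $y=x_J^h$. This profile vanishes at a point $u$ exactly when $(y,z)\in Z$ for all $z$ with $a_I\cdot z=u$. Its isolated zeros are therefore determined by the data in item 1. Counting descriptions with the help of (4), we find
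$$
\tfrac12\,\sigma^{d\nu}\;\le\;|T|\;|\mathcal Z|\,\binom\nu\rho\,q^{\rho^2}\,\sigma^{d(\nu-\rho)}\,\big(\sigma^dN^{-1+o(1)}\big)^\rho .
$$
By (3), $q^{\rho^2}\le N^{\rho/4}$. For large $\nu$, it follows that
$$
|\mathcal Z|\ge N^{(3/4-o(1))\rho-4r-1}\ge N^{\rho/2}.
$$
The definitions of $N$ and $\rho$ now give the theorem. $\square$

## 5. Encodings in the Order Polytopes

To reach the bases $2$ and $3$, almost every alternative must carry its own letter. The face of Maksimenko (2017) uses two alternatives per binary letter, so we build other faces. Each involves *items* $1,\dots,\nu$, which carry the letters, and a chain of *reference alternatives*.

### 5.1. The case of the linear order polytope

**Proposition 1.** *For all $r,g\ge1$, the linear order polytope on $(r+2)g-1$ alternatives has a $(2,r,rg)$-encoding.*

*Proof.* Split the $\nu=rg$ items into $g$ groups of $r$ consecutive items. Take reference alternatives $w_1,\dots,w_{2g-1}$, and pass to the face on which $p_{(w_l,w_{l+1})}=1$ for all $l$.

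The reference alternatives delimit $2g$ slots, numbered from the bottom. Item $i$ lies in slot $l$ exactly when $p_{(i,w_l)}-p_{(i,w_{l-1})}=1$, where we read $p_{(i,w_0)}=0$ and $p_{(i,w_{2g})}=1$. These differences are nonnegative on the face. By setting some of them to zero, we obtain the face $F$ on which each item of group $h$ lies in slot $h$ or in slot $g+h$.

At a vertex of $F$, let $x_i=0$ if item $i$ is in the lower of its two slots, and $x_i=1$ otherwise. This is an affine function of $p$. For items $i<j$, the slot of $j$ is below that of $i$ exactly when $x_i=1$ and $x_j=0$. Hence
$$
p_{(j,i)}\ge x_i(1-x_j). \tag{5}
$$
Equality holds if $i$ and $j$ belong to different groups, since they then never share a slot. For $x\in\Sigma_2^\nu$, let $\varphi(x)$ be the vertex with letters $x$ in which every slot is sorted by increasing item number. At $\varphi(x)$, equality holds in (5) for all pairs $i<j$.

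We choose the boxes so that the coefficients within a group point away from each other. If $i$ is the $l$-th item of its group, let
$$
B_i=5r\sigma\,(r\mathbf e_l-\mathbf 1)+\{0,\dots,\sigma-1\}^d,\qquad \mathbf 1=\mathbf e_1+\dots+\mathbf e_r .
$$
The vectors $r\mathbf e_l-\mathbf 1$ have norm at most $r$ and pairwise inner products $-r$. The points of $\{0,\dots,\sigma-1\}^d$ have norm at most $2\sigma\sqrt r$. So the points of $B_i$ have norm at most $7r^2\sigma$. For distinct items $i$, $j$ of one group and any $a_i\in B_i$, $a_j\in B_j$, we get
$$
\operatorname{Re}\langle a_i,a_j\rangle\le\sigma^2\big(-25r^3+20r^{5/2}+4r\big)<0 .
$$

For $a\in B_1\times\dots\times B_\nu$ and $t\in\Lambda$, expanding the square gives
$$
Q_{a,t}(x)=\ell_0(x)+\sum_{i<j}\kappa_{ij}\,x_i(1-x_j),\qquad \kappa_{ij}=-2\operatorname{Re}\langle a_i,a_j\rangle,
$$
with $\ell_0$ affine. Let $\ell(p)=\ell_0(x)+\sum_{i<j}\kappa_{ij}\,p_{(j,i)}$, which is affine in $p$. Inequality (5) can be strict only within a group, where $\kappa_{ij}>0$. Therefore $\ell(p)\ge Q_{a,t}(x)\ge0$ at every vertex of $F$, and $\ell\circ\varphi=Q_{a,t}$. $\square$

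### 5.2. The case of the weak order, interval order and semiorder polytopes

Here we place the items on three levels. As in Goemans and Williamson (2004), we represent three values by cube roots of unity. Indifference supplies the real part of a product of two roots, and the direction of preference supplies the imaginary part.

**Proposition 2.** *The polytopes $P^{\nu+5}_{\mathrm{WO}}$, $P^{\nu+8}_{\mathrm{IO}}$ and $P^{\nu+8}_{\mathrm{SO}}$ have $(3,1,\nu)$-encodings.*

*Proof.* Take the reference alternatives
$$
b_0,\ b_0',\ w_1,\ b_1,\ b_1',\ w_2,\ b_2,\ b_2'.
$$
For weak orders, identify $b_l'$ with $b_l$, which leaves five of them. Pass to the face on which they form a chain in the listed order, and on which $p_{(i,w_l)}+p_{(w_l,i)}=1$ for every item $i$ and $l=1,2$.

At a vertex of this face, define the *level* of item $i$ as $\lambda_i=p_{(w_1,i)}+p_{(w_2,i)}$. Writing $[\,\cdot\,]$ for an indicator, we have $[\lambda_i\ge l]=p_{(w_l,i)}$ for $l=1,2$. Every function of $\lambda_i$ is thus affine in $p$. By transitivity, the inequalities
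$$
p_{(i,b_l')}\ge[\lambda_i<l],\qquad p_{(b_l,i)}\ge[\lambda_i>l]\qquad(l=0,1,2)
$$
are valid on this face. Let $F$ be the smaller face on which all of them are tight.

We claim that, at a vertex of $F$, two items satisfy $i\,R\,j$ if and only if $\lambda_i<\lambda_j$. If their levels differ, then $w_1$ or $w_2$ lies between them, and the claim follows. If both have level $l$, then neither $i\,R\,b_l'$ nor $b_l\,R\,j$ holds. By (1), or by (2) in the case of weak orders, this excludes $i\,R\,j$.

Every assignment of levels occurs at a vertex of $F$. Indeed, place item $i$ at $12\lambda_i$, and place $w_l$, $b_l$, $b_l'$ at $12l-6$, $12l-2$, $12l+2$, respectively. Declare one alternative below another when its position is smaller by more than $3$. This is a semiorder that satisfies all the equations. For weak orders, place $b_l$ at $12l$ instead.

Let $\omega=\zeta^2$ and $x_i=(1-\omega^{\lambda_i})/(1-\omega)$. The levels $0,1,2$ correspond to the letters $0,1,\zeta$. Let $\varphi(x)$ be a vertex of $F$ with letters $x$.

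Checking the five possible values of $\lambda_i-\lambda_j$ shows that, at each vertex of $F$ and for $i\neq j$,
$$
\omega^{\lambda_i-\lambda_j}=1-\tfrac32\big(p_{(i,j)}+p_{(j,i)}\big)+\tfrac{\sqrt3}2\,\mathrm i\,\Big(3\big(p_{(j,i)}-p_{(i,j)}\big)-2(\lambda_i-\lambda_j)\Big).
$$
All the quantities $x_i$, $\bar x_i$ and $x_i\bar x_j$ are therefore complex affine functions of $p$ on the vertices of $F$. So is $Q_{a,t}(x)$, for every $a$ and $t$. Taking the real part gives an affine function $\ell$ that is nonnegative on $F$ and satisfies $\ell\circ\varphi=Q_{a,t}$. The boxes $B_i=\{0,\dots,\sigma-1\}^2$ show that $\mathcal Q_\varphi$ is $1$-ample. $\square$

### 5.3. Proof of Theorem 1

Consider a formulation with $k$ variables and $m$ inequalities. In both parts, we first forget surplus alternatives by a projection.

(a) Write $2-\varepsilon=2^{1-\delta}$. Let $r=\lceil4/\delta\rceil$, $g=\lfloor n/(r+2)\rfloor$ and $\nu=rg$, so that $\nu\ge(1-\delta/2)n-r$. Proposition 1 gives a $(2,r,\nu)$-encoding. With $s=\delta\nu/4$, we have $\nu-s\ge(1-3\delta/4)n-r$. Hence $k+1\le2^{\nu-s}$ for large $n$.

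(b) Let $\nu=n-8$. Proposition 2 gives a $(3,1,\nu)$-encoding. With $s=\frac\nu2\log\frac3{3-\varepsilon}$, we have $k+1\le3^\nu2^{-s}$ for large $n$.

In both cases $\nu=\Theta(n)$, while $r$ and $s/\nu\in(0,1)$ depend only on $\varepsilon$. Lemma 1 and Theorem 2 give $\log(m+1)=\Omega(n^2)$. $\square$

## 6. Interface with Convex Programming

The programs of Davis-Stober et al. (2018) for maximum likelihood estimates and Bayes factors are convex, so they could accommodate nonlinear convex constraints. We show that the common types of such constraints do not escape Theorem 1.

A *convex formulation* of $P$ with $k$ variables and $m$ constraints is a set $E=U\cap C_1\cap\dots\cap C_m$ together with an affine map $\pi$ such that $\pi(E)=P$. Here $U$ is an affine subspace of $\mathbb R^k$, and the constraints $C_j$ are convex subsets of $\mathbb R^k$.

The *height* of a convex set is the largest number of members in a chain of its nonempty faces. We take from Saunderson (2020) the idea of limiting a constraint through its chains of faces. Height does not increase under affine preimages. It is therefore at most $2$ for a linear inequality, $3$ for a second-order cone constraint of any dimension, $4$ for an exponential cone constraint, and $b+1$ for a linear matrix inequality of order $b$.

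**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is a $c>0$ such that the following holds for all sufficiently large $n$. Consider a convex formulation of one of the four order polytopes, with the number of variables bounded as in Theorem 1. If every constraint has height at most $cn$, then there are at least $2^{cn^2}$ constraints.*

*Proof.* Take the encoding $\varphi$ and the face $F$ from Section 5.3. After projecting and shrinking $U$, we may assume $\pi(E)=F$. Define $y(x)$ and $\mathcal F$ as in Lemma 1. Let $h$ be the largest height of a constraint.

Pick a point $y_0$ in the relative interior of $E$. Let $D_j$ be the face of $C_j$ whose relative interior contains $y_0$. Then $E\subseteq D_j$ (Rockafellar, 1970, Theorems 18.1 and 18.2), so $E=U\cap D_1\cap\dots\cap D_m$.

When the relative interiors of finitely many convex sets meet, the support function of their intersection is the infimal convolution of their support functions, and the infimum is attained (Rockafellar, 1970, Corollary 16.4.1). Consequently, an affine function that is nonnegative on $E$ agrees on $E$ with a sum $\ell_0+\ell_1+\dots+\ell_m$. Here $\ell_0$ is a nonnegative constant, and each other $\ell_j$ is affine and nonnegative on $D_j$.

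The zeros of $\ell_j$ in $D_j$ form a face $\Phi$ of $C_j$. The zero set of $\ell_j\circ y$ is thus $Z=\{x\mid y(x)\in\Phi\}$. If $Z$ is not empty, select points of $y(Z)$ one at a time, each outside the smallest face of $C_j$ containing the previous ones. This stops after at most $h$ points. The last face obtained contains $y(Z)$ and is contained in $\Phi$, so it determines $Z$. Each constraint therefore gives rise to at most $q^{\nu h}$ nonempty zero sets.

It follows that $\mathcal Q_\varphi$ is generated by a pair with $\dim\mathcal F\le k+1$ and $|\mathcal Z|\le1+m\,3^{nh}$. As in Section 5.3, Theorem 2 gives $|\mathcal Z|\ge2^{c'n^2}$ for some $c'>0$ that depends only on $\varepsilon$. We conclude by taking $c=c'/3$. $\square$

## 7. Optimality

The flow formulations in Table 1 show that the bases in Theorem 1 cannot be raised for linear, weak and interval orders.

The exponent $n^2$ is optimal up to a factor $O(\log n)$. Indeed, a $0/1$-polytope of dimension $D$ has $O((D-2)!)$ facets (Fleiner, Kaibel and Rote, 2000). Each order polytope thus has a description with fewer than $n^2$ variables and $2^{O(n^2\log n)}$ inequalities.

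**Remark 1.** A formulation with $m$ inequalities can be rewritten with at most $m$ variables. It suffices to eliminate the equations and the lineality space of $E$, along which $\pi$ is constant because $P$ is bounded. Theorem 1 therefore also covers formulations with no restriction on variables. Together with the flows, it shows that the extension complexity is $(2+o(1))^n$ for $P^n_{\mathrm{LO}}$, and $(3+o(1))^n$ for $P^n_{\mathrm{WO}}$ and $P^n_{\mathrm{IO}}$.

Theorem 2 is itself nearly tight. To see this, consider the correlation polytope $P^n_{\mathrm{COR}}=\operatorname{conv}\{xx^{\mathsf T}\mid x\in\{0,1\}^n\}$.

**Theorem 4.** *Let $m(n,s)$ be the least number of inequalities in an extended formulation of $P^n_{\mathrm{COR}}$ with at most $2^{n-s}$ variables. There are absolute constants $c,C>0$ such that, for all sufficiently large $n$ and $\sqrt n\le s\le n-3\log n$,*
$$
c\,\frac{s^2}{\log(2n/s)}\;\le\;\log m(n,s)\;\le\;C\,s^2\log s .
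$$

*Proof.* The map $x\mapsto xx^{\mathsf T}$ is a $(2,1,n)$-encoding, since each $Q_{a,t}$ is a nonnegative polynomial of degree at most two. The lower bound follows from Lemma 1 and Theorem 2, applied with $s-1$ in place of $s$.

For the upper bound, let $s'=\lceil s+2\log n\rceil\le n$. Fixing the first $n-s'$ coordinates of $x$ in all possible ways, we write $P^n_{\mathrm{COR}}$ as the convex hull of $2^{n-s'}$ affine images of $P^{s'}_{\mathrm{COR}}$. By the facet bound above, the latter polytope has a description $Ay\le b$ with $\binom{s'+1}2$ variables and $2^{O(s^2\log s)}$ inequalities.

The disjunctive formulation of Balas (1998),
$$
Ay_\xi\le\mu_\xi b,\quad \mu_\xi\ge0\quad\big(\xi\in\{0,1\}^{n-s'}\big),\qquad \sum_\xi\mu_\xi=1,
$$
projects onto this convex hull. It has at most $n^22^{n-s'}\le2^{n-s}$ variables and $2^{n+O(s^2\log s)}$ inequalities. Since $n\le s^2$, the upper bound follows. $\square$

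## 8. Conclusions and Discussion

The flow formulations of the linear, weak and interval order polytopes are optimal in a stronger sense than their size suggests. Among all exact formulations with $2^{o(n^2)}$ inequalities, they have the fewest variables, up to a factor $2^{o(n)}$. Second-order cone constraints and small linear matrix inequalities do not change this conclusion.

Our results concern exact descriptions, and the proof uses valid inequalities with exponentially large coefficients. They give no lower bound on the running time of a statistical procedure, and they do not cover approximate formulations.

We leave three questions open. Can the exponent $n^2$ in Theorem 1 be raised to $n^2\log n$? For semiorders, how many variables are needed before $2^{o(n^2)}$ inequalities suffice? Here we only place that number between $(3-o(1))^n$ and $2^{O(n\log n)}$. Finally, how does the trade-off change when the polytope need only be described to the precision of an experiment?
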